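\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CN}{\mathbb C}
\newcommand{\CP}{{\mathbb C}{\bf P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Topology of root clustering via a straight-line homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be a non-empty proper semialgebraic subset of the Riemann sphere that is open in its closure. Complex polynomials with prescribed numbers of roots in $\Omega$, in $\overline{\Omega}\setminus\Omega$ and outside $\overline{\Omega}$, taken up to a scalar, form a $D$-stratum. G.~Violet showed that every connected component of a $D$-stratum is homotopy equivalent to a product of skeleta of tori. We give an elementary proof.

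The central step is Ong's theorem on symmetric products of a bouquet of circles, which has been derived before from hyperplane arrangements and from homotopy colimits. Here it comes from one straight-line homotopy in a simplex. We also recover the fundamental groups and Betti numbers of the strata and, when $\Omega$ is one side of a Jordan curve, their homeomorphism types.
\end{abstract}

\tableofcontents

\section{Introduction}

Many stability conditions in control theory ask that the roots of a polynomial lie in a given set $\Omega$. The left half-plane gives Hurwitz stability and the unit disc gives Schur stability. General sets are the subject of \emph{root clustering} \cite{Kal,GJ}. G.~Violet \cite{V} partitioned the space of polynomials according to the position of the roots relative to $\Omega$ and determined the topology of the pieces. Our purpose is to give a simpler proof of that description.

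Let $Y$ be either $\CP^1$ or $\CN$. In the first case a \emph{polynomial} is a non-zero complex binary form up to a scalar, so that roots at infinity are allowed. In the second case it is a monic complex polynomial. A set $\Omega\subseteq Y$ divides $Y$ into three \emph{regions}
$$
\Omega_s=\Omega,\qquad \Omega_{ss}=\overline{\Omega}\setminus\Omega,\qquad \Omega_{un}=Y\setminus\overline{\Omega}.
$$
The \emph{$D$-stratum} $D(k,l,m)$ consists of the polynomials of degree $n=k+l+m$ that have respectively $k$, $l$ and $m$ roots in these regions, counted with multiplicity.

Write $T^b=(\R/\Z)^b$, and let $T^b_q$ be the set of points of $T^b$ with at most $q$ non-zero coordinates. This is the $q$-skeleton of the product cell structure. It is a point for $q=0$, a bouquet of $b$ circles for $q=1$, and the whole torus for $q\ge b$. Let $F_b$ be the free group of rank $b$. The main theorem is the following \cite[Theorems 1 and 8]{V}.

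\begin{theorem}[Homotopy type]\label{main}
Let $\Omega\subseteq Y$ be semialgebraic and open in its closure. If $Y=\CP^1$, assume that $\Omega\ne\varnothing,Y$. Let $C_1,\dots,C_r$ be the connected components of $\Omega_s$, $\Omega_{ss}$, $\Omega_{un}$, listed in this order, and let $b_i$ be the first Betti number of $C_i$.

Then the connected components of $D(k,l,m)$ are the sets $R_\lambda$ of polynomials with exactly $\lambda_i$ roots in each $C_i$. Here $\lambda\in\Z_{\ge0}^r$ runs over the vectors whose entries add up to $k$, $l$, $m$ over the three regions. Moreover,
$$
R_\lambda\simeq\prod_{i=1}^r T^{b_i}_{\lambda_i},
\qquad
\pi_1(R_\lambda)\cong\prod_{\lambda_i\ge2}\Z^{b_i}\times\prod_{\lambda_i=1}F_{b_i}.
$$
\end{theorem}

The two excluded sets are the trivial cases, in which the only stratum of degree $n$ is $\CP^n$. For the Hurwitz and Schur regions and their relatives there is a sharper description \cite[Theorem 1 and Proposition 10]{V}.

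\begin{theorem}[Homeomorphism type]\label{jordan}
Let $Y=\CP^1$ and let the semialgebraic set $\Omega$ be one of the two open sides of a Jordan curve. Then $D(k,0,m)\cong\R^{2(k+m)}$. For $l\ge1$ we have $D(k,l,m)\cong\R^{2(k+m)}\times M_l$, where $M_l$ is a bundle of closed $(l-1)$-discs over the circle, trivial for odd $l$ and non-orientable for even $l$.
\end{theorem}

The hypothesis of Theorem \ref{jordan} is worded more broadly in \cite{V}. Remark \ref{sharp} shows that the form given here is necessary for the conclusion, and it treats all open convex semialgebraic sets.

The outline of the proof of Theorem \ref{main} is that of \cite{V}: sort the roots by the components $C_i$, replace each $C_i$ by a bouquet of circles, and find the homotopy type of the space of multisets on a bouquet. The difficulty lies in the last step, which \cite{V} takes from the literature. We do it as follows. Cut each circle open at the base point and write the points on it in increasing order. Then move this list along the line segment
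\begin{equation}\label{idea}
(t_1,\dots,t_q)\ \longrightarrow\ (0,\dots,0,u,1,\dots,1),
\end{equation}
where the list on the right has the same sum as the list on the left. A point at the base point stays there and has no effect on the others, so the motions on different circles fit together. At the end each circle carries at most one point other than the base point, and such configurations form a skeleton of a torus.

The first step also becomes shorter. One count of roots replaces the case analysis of \cite[Lemmas 4 and 5]{V}. Beyond first-course topology, Theorem \ref{main} needs only the triangulability of semialgebraic sets. Theorem \ref{jordan} also uses the Jordan--Schoenflies theorem.

Section 2 compares the argument with earlier ones, and Section 3 collects standard facts. The homotopy is constructed in Section 4. Section 5 proves both theorems and computes the Betti numbers. Section 6 comments on the two remaining theorems announced in the introduction of \cite{V}.

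\section{Historical review}

The geometry of the set of all stable polynomials was studied by A.~Fam and J.~Meditch \cite{FM}. Symmetric products were applied to it by B.~Aguirre-Hern\'andez, J.L.~Cisneros-Molina and M.-E.~Fr\'{\i}as-Armenta \cite{ACF}, and to general $D$-strata in \cite{V}. The latter paper obtains homotopy types from a theorem of B.W.~Ong \cite{Ong}, homeomorphism types from a theorem of H.R.~Morton \cite{Mor}, and Betti numbers from a formula of I.G.~Macdonald \cite{Mac}. None of these results is assumed below.

Ong's theorem says that the $n$-th symmetric product of a bouquet of $b$ circles is homotopy equivalent to $T^b_n$; see also \cite[Section 4]{KKS}. The original proof passes to the complement of a general position hyperplane arrangement, whose homotopy type is given by a theorem of A.~Hattori \cite{Hat}.

The closest earlier work, and the simplest earlier proof that we know, is due to S.~Kallel and P.~Salvatore \cite[Lemmas 2 and 3, Corollary 4]{KS}. They add up the points lying on each circle and write the resulting map as a map between colimits of two diagrams. They then use three facts: these colimits are equivalent to the homotopy colimits; homotopy colimits are homotopy invariant; and addition on a single circle is a homotopy equivalence, by Morton's theorem. The end map of our deformation is their map. What we contribute is the homotopy \eqref{idea}, which makes all three facts unnecessary and gives an explicit strong deformation retraction. We do not know an earlier proof by this homotopy.

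Its ingredients are familiar. It is classical that multisets on an interval form a simplex \cite[Section 2.1]{BGZ}. Moving points along an edge while keeping their sum fixed is a linear equivalence of divisors on a metric graph \cite{MZ}; a linear slide of this kind is used, for another purpose, in \cite[proof of Corollary 3.7]{Luo}. The proof of Lemma \ref{planar} and the proof of Morton's theorem in Lemma \ref{circle} are the usual ones, and are included for completeness.

\section{Prerequisites: symmetric products and plane sets}

The \emph{symmetric product} $X^{(n)}=X^n/\Sigma_n$ of a Hausdorff space $X$ is the Hausdorff space of $n$-element multisets in $X$; for $n=0$ it is a point. The projection $\kappa\colon X^n\to X^{(n)}$ is open and closed, because the saturation of a set is a finite union of its translates. In particular $\kappa\times\mathrm{id}_{[0,1]}$ is open, so a homotopy applied to each point of a multiset gives a homotopy of multisets. Thus $X\simeq X'$ implies $X^{(n)}\simeq X'^{(n)}$.

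Multiplication of linear forms gives a continuous bijection $(\CP^1)^{(n)}\to\CP^n$, which is a homeomorphism by compactness. It restricts to a homeomorphism of $\CN^{(n)}$ onto the space $\CN^n$ of monic polynomials. We therefore identify a polynomial with its multiset of roots, so that $D(k,l,m)\subseteq Y^{(n)}$.

We use the following case of the triangulation theorem \cite[Theorem 9.2.1]{BCR}: \emph{for every semialgebraic subset $X$ of the sphere $\CP^1=S^2\subset\R^3$, there is a finite triangulation of the sphere in which $X$ is a union of open simplices.}

\begin{lemma}\label{planar}
A semialgebraic set $X\subsetneq\CP^1$ has finitely many connected components, and each is homotopy equivalent to a finite bouquet of circles, possibly a point.
\end{lemma}

\begin{proof}
In a triangulation as above each component $C$ is a union of open simplices, so there are finitely many components. Let $L$ be the subcomplex of the barycentric subdivision spanned by the barycentres that lie in $C$. Every point of the sphere is a convex combination, with positive weights, of the barycentres of a chain of simplices $\sigma_0\subset\dots\subset\sigma_j$. It lies in the interior of $\sigma_j$, so it belongs to $C$ exactly when the last barycentre does. Hence $L\subseteq C$. Scaling the weights of the barycentres outside $C$ down to zero, and renormalizing, is a deformation retraction of $C$ onto $L$.

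Since $L$ is not the whole sphere, if it contains a triangle then it contains one that shares an edge with a triangle not in $L$. Collapse the former from this free edge, and repeat. A connected graph remains, and contracting a maximal tree gives a bouquet.
\end{proof}

\section{Symmetric products of a bouquet}

\begin{lemma}[Ong's theorem by a retraction]\label{bouquet}
Let $W=T^b_1$ be a bouquet of $b$ circles with base point $0$. Let $A\subseteq W^{(n)}$ consist of the multisets that have at most one point other than $0$ on each circle, counted with multiplicity. Then $A$ is a strong deformation retract of $W^{(n)}$, and $A\cong T^b_n$.
\end{lemma}

\begin{proof}
We may assume $b\ge1$. By a \emph{list} we mean a point $t$ of a simplex
$$
\Delta_q=\{0\le t_1\le\dots\le t_q\le1\},\qquad q\ge0.
$$
Exactly one list $\rho(t)\in\Delta_q$ has the same sum as $t$ and at most one entry in $(0,1)$. It depends continuously on $t$, since
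$$
\rho(t)_i=\min\{1,\max\{0,\ t_1+\dots+t_q-q+i\}\}.
$$
Put $h_\tau(t)=(1-\tau)t+\tau\rho(t)\in\Delta_q$ for $0\le\tau\le1$. Uniqueness gives $\rho(0,t)=(0,\rho(t))$ and $\rho(t,1)=(\rho(t),1)$, and therefore
\begin{equation}\label{ends}
h_\tau(0,t)=(0,h_\tau(t)),\qquad h_\tau(t,1)=(h_\tau(t),1).
\end{equation}

Placing the entries of the $j$-th list on the $j$-th circle defines a continuous surjection
$$
p\colon\bigsqcup_{q_1+\dots+q_b=n}\Delta_{q_1}\times\dots\times\Delta_{q_b}\longrightarrow W^{(n)}.
$$
Two tuples of lists have the same image exactly when they agree after all entries $0$ and $1$ are deleted. By \eqref{ends}, applying $h_\tau$ to every list preserves this relation, so it induces a map $H_\tau\colon W^{(n)}\to W^{(n)}$. The homotopy $H$ is continuous, because $p\times\mathrm{id}_{[0,1]}$ maps a compact space onto a Hausdorff space and so is a quotient map. By construction $H_0$ is the identity, $H_1$ takes values in $A$, and every $H_\tau$ fixes $A$ pointwise.

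Finally, $A=H_1(W^{(n)})$ is compact. Adding the points of a multiset in the group $T^b$ gives a continuous bijection $A\to T^b_n$, hence a homeomorphism.
\end{proof}

\section{Topology of the strata}

\begin{lemma}\label{split}
Under the assumptions of Theorem \ref{main}, the sets $R_\lambda$ are the connected components of $D=D(k,l,m)$, and multiplication of polynomials is a homeomorphism $\prod_iC_i^{(\lambda_i)}\to R_\lambda$.
\end{lemma}

\begin{proof}
Consider the subsets
$$
Q=\Omega_s^k\times\Omega_{ss}^l\times\Omega_{un}^m
\quad\text{and}\quad
E=\overline{\Omega}^{\,k}\times\Omega_{ss}^l\times Y^m
$$
of $Y^n$. As $\Omega$ is open in its closure, $\Omega_{ss}$ is closed, and so is $E$. We claim that $E\cap\kappa^{-1}(D)=Q$. The inclusion $\supseteq$ is clear. For a point on the left, the middle $l$ coordinates account for all the roots in $\Omega_{ss}$. So the first $k$ lie in $\Omega_s$ and account for all the roots there, and the last $m$ lie in $\Omega_{un}$.

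It follows that $\kappa(Z\cap Q)=\kappa(Z)\cap D$ for every closed $Z\subseteq E$. Thus $\kappa\colon Q\to D$ is a closed map.

The set $Q_\lambda=\prod_iC_i^{\lambda_i}$ is connected and closed in $Q$, so $R_\lambda=\kappa(Q_\lambda)$ is connected and closed in $D$. The finitely many sets $R_\lambda$ partition $D$, so they are its components. The closed surjection $Q_\lambda\to R_\lambda$ and the open surjection $Q_\lambda\to\prod_iC_i^{(\lambda_i)}$ are quotient maps. They have the same fibres because the $C_i$ are disjoint, and this gives the homeomorphism.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each region is a proper semialgebraic subset of $\CP^1$. By Lemma \ref{planar}, each $C_i$ is homotopy equivalent to a bouquet, which must have $b_i$ circles. Lemmas \ref{split} and \ref{bouquet} now give
$$
R_\lambda\cong\prod_iC_i^{(\lambda_i)}\simeq\prod_i\bigl(T^{b_i}_1\bigr)^{(\lambda_i)}\simeq\prod_iT^{b_i}_{\lambda_i}.
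$$
The group $\pi_1(T^b_q)$ is trivial for $q=0$ and is $F_b$ for $q=1$. For $q\ge2$ it is $\Z^b$, since $T^b_q$ and $T^b$ have the same $2$-skeleton.
\end{proof}

The Betti numbers \cite[Theorems 2 and 9]{V} can now be found by counting cells. For a region $X$ with $c$ components and first Betti number $b$, put
$$
P_{X,k}(x)=\sum_{j=0}^k\binom{b}{j}\binom{c+k-j-1}{k-j}x^j,\qquad\text{where }\binom{-1}{0}=1.
$$

\begin{proposition}[Betti numbers]
Under the assumptions of Theorem \ref{main}, the integral homology of $D(k,l,m)$ is free, with Poincar\'e polynomial $P_{\Omega_s,k}\,P_{\Omega_{ss},l}\,P_{\Omega_{un},m}$.
\end{proposition}

\begin{proof}
The cellular boundary maps of a torus vanish. So the homology of its subcomplex $\prod_iT^{b_i}_{\lambda_i}$ is free on the cells. A cell is a choice of at most $\lambda_i$ of the $b_i$ circles for each $i$. Choose $\lambda$ and the cell together, one region at a time. In a region with $k$ roots this means choosing $j$ of its $b$ circles, assigning one root to each, and distributing the other $k-j$ roots among its $c$ components. The choice contributes $j$ to the dimension.
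\end{proof}

\begin{lemma}[Morton \cite{Mor}]\label{circle}
For $l\ge1$ the space $M_l=(\R/\Z)^{(l)}$ is a bundle of closed $(l-1)$-discs over the circle, trivial for odd $l$ and non-orientable for even $l$.
\end{lemma}

\begin{proof}
The preimage in $\R$ of a multiset is a non-decreasing sequence $(x_i)_{i\in\Z}$ with $x_{i+l}=x_i+1$, unique up to a shift of the index. Such sequences are parametrized by the sum $u=x_1+\dots+x_l\in\R$ and the vector of gaps $g=(x_{i+1}-x_i)_{i=1}^l$, which ranges over the simplex $G=\{g_i\ge0,\ \sum g_i=1\}$. The shift sends $(u,g)$ to $(u+1,\gamma g)$, where $\gamma$ permutes the coordinates cyclically. We obtain a continuous bijection from the compact mapping torus of $\gamma\colon G\to G$ to $M_l$, hence a homeomorphism.

Radial rescaling about the barycentre turns $G$ into a round $(l-1)$-disc. On it $\gamma$ acts orthogonally, with determinant $(-1)^{l-1}$. So $\gamma$ is joined by a path in $O(l-1)$ to the identity if $l$ is odd, and to a reflection if $l$ is even. Such a path gives an isomorphism of the corresponding disc bundles.
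\end{proof}

\begin{proof}[Proof of Theorem \ref{jordan}]
The Jordan--Schoenflies theorem says that some homeomorphism of the sphere takes the curve to the equator. Hence $\Omega_{ss}\cong\R/\Z$ and $\Omega_s\cong\Omega_{un}\cong\CN$. Lemma \ref{split} gives $D(k,l,m)\cong\CN^k\times(\R/\Z)^{(l)}\times\CN^m$, and Lemma \ref{circle} finishes the proof.
\end{proof}

\begin{remark}\label{sharp}
The conclusion of Theorem \ref{jordan} forces its hypothesis. In degree one it says that $\Omega\cong\R^2$ and that $\Omega_{ss}$ is a circle. By invariance of domain $\Omega$ is then a connected open set whose boundary is a Jordan curve, so it is a side of that curve. The sole assumption that $\Omega_{ss}$ is a circle, made in \cite[Proposition 10]{V}, would also admit the union of both sides.

In \cite[Theorem 1]{V} the assumption is that $\Omega\subseteq\CN$ is open, convex and semialgebraic. Fix a point of $\Omega$. Radial projection identifies the finite part of the boundary with the set of directions in which a ray from this point leaves $\Omega$. The remaining rays form a closed convex cone. So, unless $\Omega$ is the plane or a strip, that set is a circle or an open arc. The boundary in $\CP^1$ is then a Jordan curve, and Theorem \ref{jordan} applies. For the plane, the non-empty strata are $D(k,l,0)\cong\CN^k$, which are contractible. Strips must be excluded from the statement in \cite{V}, since for them $D(0,1,0)$ consists of two circles joined at $\infty$. Theorem \ref{main} still applies to strips.
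\end{remark}

\section{Adjacency and standard stability theories}

The following two remarks are independent of the proofs above.

\begin{remark}
The adjacency criterion \cite[Theorem 3]{V} follows from the closedness of $\kappa$, for any $\Omega\subseteq Y$. A continuous closed map commutes with closure, so
$$
\overline{D(k,l,m)}=\kappa\bigl(\overline{\Omega_s}^{\,k}\times\overline{\Omega_{ss}}^{\,l}\times\overline{\Omega_{un}}^{\,m}\bigr).
$$
For $i,j\in\{s,ss,un\}$ let $\mu_{ij}$ count the coordinates of block $i$ that lie in $\Omega_j$. We see that $\overline{D(k,l,m)}$ meets $D(k',l',m')$ exactly when there is a non-negative integer matrix $(\mu_{ij})$ with row sums $k,l,m$ and column sums $k',l',m'$, such that $\mu_{ij}=0$ whenever $\overline{\Omega_i}\cap\Omega_j=\varnothing$.
\end{remark}

\begin{remark}
We do not reprove \cite[Theorem 4]{V}, because it fails as stated. It concerns non-empty open semialgebraic sets $\Omega\subseteq\CP^1$ whose stratification is preserved by inversion and conjugation, and whose boundary is an irreducible real algebraic curve without isolated points. It asserts in particular that such a boundary is a coordinate line if it contains $0$ and $\infty$. Take
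$$
\Omega=\{z\in\CN\setminus\{0\}:\ \operatorname{Re}(z+1/z)<1\}.
$$
All three regions are preserved by $z\mapsto1/z$ and $z\mapsto\overline z$. The map $z\mapsto z+1/z$ is open on $\CP^1$, so the boundary is the preimage of the circle $\{\operatorname{Re}w=1\}\cup\{\infty\}$. It contains $0$ and $\infty$ and has no isolated points. With $z=x+iy$, its finite part is the cubic
$$
(x-1)y^2+x(x^2-x+1)=0.
$$
As a polynomial in $y$, this has coprime coefficients and satisfies Eisenstein's criterion at the prime $x$, so it is irreducible.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACF} B.~Aguirre-Hern\'andez, J.L.~Cisneros-Molina, M.-E.~Fr\'{\i}as-Armenta, \emph{Polynomials in control theory parametrized by their roots}, Int. J. Math. Math. Sci. (2012).

\bibitem{BGZ} P.~Blagojevi\'c, V.~Gruji\'c, R.~\v{Z}ivaljevi\'c, \emph{Symmetric products of surfaces; a unifying theme for topology and physics}, arXiv:math/0408417.

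\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{FM} A.T.~Fam, J.S.~Meditch, \emph{A canonical parameter space for linear systems design}, IEEE Trans. Automat. Control 23 (1978), 454--458.

\bibitem{GJ} S.~Gutman, E.I.~Jury, \emph{A general theory for matrix root-clustering in subregions of the complex plane}, IEEE Trans. Automat. Control 26 (1981), 853--863.

\bibitem{Hat} A.~Hattori, \emph{Topology of $\CN^n$ minus a finite number of affine hyperplanes in general position}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 22 (1975), 205--219.

\bibitem{KS} S.~Kallel, P.~Salvatore, \emph{Symmetric products of two dimensional complexes}, Contemp. Math. 407 (2006); arXiv:math/0510176.

\bibitem{Kal} R.E.~Kalman, \emph{Algebraic characterization of polynomials whose zeros lie in certain algebraic domains}, Proc. Nat. Acad. Sci. USA 64 (1969), 818--823.

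\bibitem{KKS} A.~Koyama, J.~Krasinkiewicz, S.~Spie\.z, \emph{Embedding compacta into products of curves}, arXiv:0712.3470.

\bibitem{Luo} Y.~Luo, \emph{Higher-degree special open sets and rectangular Brill--Noether obstructions on metric graphs}, arXiv:2612.46649.

\bibitem{Mac} I.G.~Macdonald, \emph{The Poincar\'e polynomial of a symmetric product}, Proc. Cambridge Philos. Soc. 58 (1962), 563--568.

\bibitem{MZ} G.~Mikhalkin, I.~Zharkov, \emph{Tropical curves, their Jacobians and theta functions}, arXiv:math/0612267.

\bibitem{Mor} H.R.~Morton, \emph{Symmetric products of the circle}, Proc. Cambridge Philos. Soc. 63 (1967), 349--352.

\bibitem{Ong} B.W.~Ong, \emph{The homotopy type of the symmetric products of bouquets of circles}, Internat. J. Math. 14 (2003), 489--497.

\bibitem{V} G.~Violet, \emph{Continuity argument revisited: geometry of root clustering via symmetric products}, arXiv:1512.08645.

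\end{thebibliography}

\end{document}
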